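# Sharp Storage Laws for Energy Allocation and Routing in Large Sensor Networks with Independent Replenishment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much storage each node of a rechargeable sensor network needs in order to operate near the optimum, however large the network is. Nodes have battery size $B$ and data buffer size $D$. Links do not interfere, and the replenishment processes are bounded, regenerative, and i.i.d. across nodes. We prove three laws, provided that the buffers hold a few slots' worth of traffic. First, suppose that regeneration cycles have moments of all orders and routes have at most $H$ hops. Under mild nondegeneracy conditions, the worst-case relative utility loss is then asymptotic to $\kappa\ln(\min\{H,B/D\})/B$ as $\min\{H,B/D\}\to\infty$, with an explicit $\kappa$. A simple online scheme attains this constant, and knowledge of the future cannot improve it. Second, an integral test on the cycle length decides exactly when storage independent of the network guarantees near-optimal utility. A finite mean, or even a finite variance, is not enough. Third, consider long networks with $w$ relays per hop, where energy arrives in pulses whose gaps have tail index $\alpha>1$. The fraction of the optimal throughput that fixed storage can sustain is exactly $(1-\lfloor 1/(\alpha-1)\rfloor/w)^+$.**

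## I. Introduction

A sensor is built with a certain battery and a certain memory, and the same hardware is then deployed in networks of very different sizes. With renewable energy, size matters. On a long route some relay is nearly always short of energy, and the backlog behind it blocks other relays. A scheme that is asymptotically optimal on each fixed network may therefore need more storage per node as the network grows.

Chen, Sinha, Shroff and Joo [1] showed that energy allocation can be separated from routing. Each node spends slightly less than its average harvest, and this is asymptotically optimal whenever the average exists. Their batteries are infinite and their network is fixed. In [2], Lyapunov optimization gives a utility gap of order $1/V$ with storage of order $V$. That model allows interference and correlated nodes, but the constant in the gap is quadratic in the number of nodes. For a single node, a loss of order $(\ln B)^2/B^2$ is achieved in [3], and a constant gap for all i.i.d. arrivals in [4]. Throughput that does not vanish with network size has been studied for finite-buffer networks without batteries [5]–[8]. We borrow from [5] the use of percolation paths and greedy lattice animals to analyze blocking. After progress in [9] and [10], the exact condition for linear growth in these percolation models was found by Baslingker, Spivak and Virág [11], [12]. The effect of several simultaneous heavy-tailed periods on a single queue is analyzed in [13].

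In this work, we keep the architecture of [1] and determine what it can guarantee uniformly over all networks. Replenishment is bounded, regenerative and i.i.d. across nodes, and our schemes need a data buffer of four slots' worth of traffic. Our contributions are the following.

1) For cycles with moments of all orders, we find the worst-case utility loss, including its leading constant (Theorem 1). The number of hops stops mattering once it exceeds $B/D$.
2) We characterize the cycle length distributions for which fixed storage always suffices (Theorem 2). For every other distribution there is a replenishment process under which the throughput of long lines tends to zero.
3) For pulse replenishment with power-law gaps, we find how much of this collapse can be repaired by rerouting in a layered network (Theorem 3). The capacity of exactly $\lfloor 1/(\alpha-1)\rfloor$ relays per hop is lost.

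Unlike the network guarantees in [1] and [2], ours do not degrade with the number of nodes or flows. They are matched by converses that hold for centralized schemes knowing the whole future. The integral test in Theorem 2 is that of [11], [12], and our contribution there is to show that it governs networks with batteries. Theorems 1 and 3 do not use it.

Section II gives the model, and Section III studies outages at a single node. Section IV treats general networks, and Section V treats redundant routes. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

A network is a finite directed graph with a set of flows. Flow $s$ has a source that always has data, a destination, and a continuous, concave, nondecreasing utility $U_s$ with $U_s(0)=0$. In slot $t=1,2,\dots$, node $i$ harvests $r_i(t)\in[0,1]$ and spends $e_i(t)\ge0$. Its battery starts full and obeys

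$$b_i(t)=\min\{B,\ b_i(t-1)+r_i(t)-e_i(t)\}\ge 0. \tag{1}$$

The node can send $\mu(e_i(t))$ units of data in total over its outgoing links. The function $\mu$ is continuous, concave, nondecreasing and positive on $(0,\infty)$, with $\mu(0)=0$.

Data are divisible and are never discarded. They may cross several hops in a slot, but at the end of a slot a node holds at most $D$ units of relayed data. As in [1], there is no interference and only transmission consumes energy.

The processes $r_i$ are independent copies of a regenerative process, which is a concatenation of i.i.d. *cycles*. A cycle has length $\tau$ and total harvest $Y$, with $\mathbb E\tau<\infty$ and $\mathbb EY>0$. This covers i.i.d. harvests, periodic harvests, and functions of a positive recurrent Markov chain started in a fixed state. The mean and the asymptotic variance are

$$\bar r=\frac{\mathbb EY}{\mathbb E\tau},\qquad \sigma^2=\frac{\mathbb E(Y-\bar r\tau)^2}{\mathbb E\tau}. \tag{2}$$

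In a *pulse process*, the harvest is $1$ in the first slot of each cycle and $0$ otherwise. We write $R_i(I)$ for the harvest of node $i$ in an interval $I$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Problem Formulation

The utility of a scheme is $J=\liminf_{T\to\infty}\mathbb E\sum_sU_s(\bar x^s(T))$, where $\bar x^s(T)$ is the average delivery rate of flow $s$ over $T$ slots. Let $J^*$ be the supremum of $J$ over all schemes, including those that know all future harvests.

Let $\mathcal P_s$ be the set of simple paths of flow $s$, and consider

$$\max_{f\ge0}\ \sum_sU_s\Big(\sum_{p\in\mathcal P_s}f_p\Big)\quad\text{subject to}\sum_{p:\ i\text{ transmits on }p}f_p\le\mu(\bar r)\quad\forall i. \tag{3}$$

Its value $J^\infty$ is the infinite-battery optimum identified in [1], and $J^*\le J^\infty$ by Jensen's inequality. We consider networks with $J^\infty>0$.

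**Definition 1** *(Worst-case loss):* A network has *depth at most* $H$ if (3) has an optimal solution that uses only paths of at most $H$ hops. The loss $\mathcal L^*(B,D,H)$ is the supremum of $1-J^*/J^\infty$ over all such networks, flows and utilities. We allow $H=\infty$.

The *layered network* $\mathcal N(w,h)$ has $h$ layers of $w$ nodes. Each node is linked to all nodes of the next layer, and the last layer is linked to the destination. Each node of the first layer is a source with $U_s(x)=x$, so $J^\infty=w\mu(\bar r)$. We call $\mathcal N(1,h)$ a *line*.

## III. Energy Outage: A Single Node Case

Fix $a\in(0,\bar r)$ and let a node spend $e(t)=\min\{a,\ b(t-1)+r(t)\}$. This is the rule of [1] with a constant target. Define the *outage* $z(t)=1-e(t)/a\in[0,1]$ and the deficit $V(t)=B-b(t)$. Then

$$V(t)=\min\{B,\ (V(t-1)+a-r(t))^+\},\qquad az(t)=(V(t-1)+a-r(t)-B)^+. \tag{4}$$

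Both quantities are nondecreasing in $V(0)$ and nonincreasing in the harvests.

We group the outages into i.i.d. pieces. Fix $M\le B/2$ and an integer $L\ge1$. Call a cycle *long* if $\tau>M$, and obtain $r^\circ$ from $r$ by deleting the harvest of all long cycles. Put

$$S(t)=\sum_{u\le t}(a-r^\circ(u)),\qquad \xi_k=a\tau_k-Y_k\mathbf 1\{\tau_k\le M\},\qquad S_k=\xi_1+\dots+\xi_k .$$

We always take $M$ large enough that $\mathbb E\xi<0$.

**Definition 2** *(Stage):* The first stage consists of the first
$$\nu=\min\{k\ge L:\ S_k=\min_{0\le j\le k}S_j\}$$
cycles. Later stages are defined by restarting this rule. We write $\Lambda$ for the number of slots in a stage. We write $Z$ for its total outage when (4) is run with harvest $r^\circ$, starting the stage from $V=M$.

The pairs $(\Lambda,Z)$ of successive stages are i.i.d. Within a cycle, $S(t)$ never falls more than $M$ below its value at the start of that cycle. Hence $S(t)-\min_{u\le t}S(u)\le M$ at the end of every stage, and the true deficit there is at most $M$. By monotonicity, the true outage in a stage is at most $Z$. Since $V$ grows by at most $1$ per slot, we also have

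$$\Lambda\ge L,\qquad Z\le\Lambda,\qquad Z>0\ \Rightarrow\ \Lambda>B/2. \tag{5}$$

**Proposition 1:** Fix $a$, $M$ and $L$. If $\mathbb E\tau^p<\infty$ for some $p\in(1,2]$, then for $x\ge1$,
$$P(\Lambda>x)\le CP(\tau>cx)+Cx^{-3}.$$

*Proof:* We truncate as in [14]. The variable $\nu$ is at most the $L$-th weak descending ladder epoch of a walk with negative drift, so $\mathbb E\nu<\infty$. By Wald's identity, the stage contains a cycle longer than $cx$ with probability at most $\mathbb E\nu\,P(\tau>cx)$.

Choose $\lambda\in(0,1)$ with $\mathbb E(\xi+\lambda\tau)<0$, and let $\zeta_k=(\xi_k+\lambda\tau_k)\mathbf 1\{\tau_k\le cx\}$. Suppose that $\Lambda>x$ and that no cycle of the stage is longer than $cx$, where $c\le1/4$. Since $S_{\nu-1}\ge\min_{j<L}S_j\ge-LM$, for large $x$ we have
$$\sum_{k<\nu}\zeta_k\ge\lambda(1-c)x-LM\ge\lambda x/2 .$$

Take $\theta=(p-1)\ln x/(4cx)$. From $|\zeta|\le2\min\{\tau,cx\}$ and $e^y\le1+y+|y|^pe^{y^+}$, we get
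$$\mathbb Ee^{\theta\zeta}\le1+\theta\big(\mathbb E\zeta+C\theta^{p-1}x^{(p-1)/2}\big)\le1$$
for large $x$. By the supermartingale maximal inequality, the partial sums of $\zeta$ reach $\lambda x/2$ with probability at most $x^{-\lambda(p-1)/(8c)}$. This is at most $x^{-3}$ when $c$ is small. ■

For light tails we need the exact exponent.

**Proposition 2:** Suppose that $\tau$ has moments of all orders and $\sigma^2>0$. Fix $\eta\in(0,1)$, and let $n\to\infty$ with $B\ge4\mu(\bar r)n$. Set
$$a=\bar r-\delta,\qquad \delta=(1+4\eta)\frac{\sigma^2\ln n}{2B},\qquad M=\sqrt B,\qquad L=\lceil B^2\rceil .$$
Then every moment of $\Lambda/L$ and of $Z/B$ stays bounded, and $P(Z>0)\le n^{-1-\eta}$ for large $n$.

The proof is in Appendix A.

## IV. Utility Maximization: A Network Case

We use two known results. Place i.i.d. copies of a random variable $\omega\ge0$ on $\mathbb Z^2$. An *animal* is a finite connected set of sites containing the origin. Let $N(s)$ be the largest weight of an animal with $s$ sites, and let $\Gamma(\omega)=\limsup_sN(s)/s$. This limit is almost surely constant by the zero-one law. Let $\mathcal T_h$ be the largest weight of an up-right path between opposite corners of an $h\times h$ grid. Put

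$$\Phi(\omega)=\int_0^\infty\big(x^2P(\omega>x)\big)^{2/3}\,\frac{dx}{x}. \tag{6}$$

**Lemma 1:**

(a) [9, Prop. 3.4] There is an absolute constant $C$ such that $\Gamma(\omega)\le C\int_0^\infty P(\omega>x)^{1/2}dx$.

(b) [11], [12] If $\Phi(\omega)<\infty$, then $\Gamma(\omega)<\infty$. If $\Phi(\omega)=\infty$, then $\mathbb E\mathcal T_h/h\to\infty$.

### A. Upper Bound

Consider any scheme on $\mathcal N(w,h)$, and let $X_j(t)$ be the data sent by layer $j$ up to slot $t$. The delivered data are at most $X_1(t)$, and $0\le X_j-X_{j+1}\le wD$. By Jensen's inequality, for every interval $I=(t,t+\ell]$ and every layer $j$,

$$X_1(t+\ell)-X_1(t)\le(j-1)wD+\ell\sum_{i\in\text{layer }j}\mu\Big(\frac{B+R_i(I)}{\ell}\Big). \tag{7}$$

This holds on every sample path, so $j$ may be chosen after seeing the harvests.

**Proposition 3:** Suppose that $\tau$ has moments of all orders, $\sigma^2>0$, and $\mu'(\bar r)$ exists and is positive. Let $D\ge4\mu(\bar r)$, and let $n\to\infty$ with $n\le B/D$. On the line with $h=\lfloor n/\ln n\rfloor$,
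$$J^*\le\mu(\bar r)-(1-o(1))\,\mu'(\bar r)\frac{\sigma^2\ln n}{2B}.$$

The proof is in Appendix B.

**Proposition 4:** Consider a pulse process with $\Phi(\tau)=\infty$. For all finite $B$ and $D$, the line satisfies $J^*\to0$ as $h\to\infty$.

*Proof:* We divide time into rounds. For a round starting at time $t_0$, set $G(j,0)=G(h+1,u)=t_0$. For $1\le j,u\le h$, put
$$s(j,u)=\max\{G(j,u-1),\,G(j+1,u)\}.$$
Let $G(j,u)$ be the last slot of the first cycle of node $j$ that begins after slot $s(j,u)$. The round ends at $G(1,h)$, which is a stopping time by which all selected cycles have ended.

Each cycle is selected using only earlier rounds, earlier cycles of its own node, and nodes with a larger index. The selected lengths are therefore i.i.d. copies of $\tau$. By the recursion, the round lasts at least as long as the last passage time $\mathcal T_h$ of these lengths. These passage times are i.i.d. over rounds. Hence the expected number of rounds begun by time $T$ is at most $(1+o(1))T/\mathbb E\mathcal T_h$.

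Given $\eta>0$, choose $A$ such that $\mu(e)\le\eta+Ae$ for all $e\ge0$, and let $A'=A(B+1)+D$. Node $j$ harvests one unit in $(s(j,u),G(j,u)]$, and $X_j\le X_{j+1}+D$. For $t_0\le T$, induction on $h-j+u$ gives
$$X_j(G(j,u)\wedge T)\le X_1(t_0)+\eta\,(G(j,u)\wedge T-t_0)+A'(h-j+u).$$
Taking $(j,u)=(1,h)$ and summing over rounds yields $J^*\le\eta+2A'h/\mathbb E\mathcal T_h$. Now apply Lemma 1(b) and let $\eta\to0$. ■

### B. Lower Bound

Our scheme, called Scheme-SF (size-free), depends on the replenishment statistics only through the parameter $a$. It solves (3) once, over paths of at most $H$ hops and with $\mu(a)$ in place of $\mu(\bar r)$. Call the solution $f$, and let $W=D/\mu(a)$.

- *Energy allocation:* each node spends $e_i(t)=\min\{a,\ b_i(t-1)+r_i(t)\}$.
- *Routing:* each relay on path $p$ reserves buffer space $Wf_p$ for that path. In each slot, node $i$ forwards along $p$ the smallest of three amounts: $(1-z_i(t))f_p$, the data of $p$ that it holds, and the free space for $p$ at the next node. The last two are measured at the start of the slot.

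The scheme is feasible, because $\mu(e_i(t))\ge(1-z_i(t))\mu(a)$ and the reservations at a node total at most $D$. Scaling an optimal solution of (3), as in [1, Prop. 5], shows that $f$ has utility at least $(\mu(a)/\mu(\bar r))J^\infty$.

Fix a path with transmitters $1,\dots,h$. Let $X_j(t)$ now denote the data of this path sent by node $j$, in units of $f_p$. With $X_j(0)=0$ and $X_0=X_{h+1}=\infty$,

$$X_j(t)=\min\{X_j(t-1)+1-z_j(t),\ \ X_{j-1}(t-1),\ \ X_{j+1}(t-1)+W\}. \tag{8}$$

A *walk* is a sequence $\pi(0),\dots,\pi(T)$ in $\{1,\dots,h\}$ with steps in $\{-1,0,1\}$. Let $|\pi|$ be its number of moves, that is, of nonzero steps.

Tracing the minimum in (8) backwards from $(h,T)$ produces a walk. At least $(|\pi|-h)/2$ of its moves come from the third term, and each of these contributes $W$. If $W\ge4$, then $W/2-1\ge W/4$. With $d=W/4\ge1$, we obtain

$$X_h(T)\ge T-\frac{Wh}{2}-\max_\pi\Big[\sum_{t=1}^Tz_{\pi(t)}(t)-d\,|\pi|\Big]. \tag{9}$$

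**Proposition 5:** Let $D\ge4\mu(\bar r)$, and let $K\ge1$ be an integer. Let $\omega$ be the sum of $\min\{H,K\}$ independent copies of
$$\psi=\mathbf 1\{Z>0\}\Big(\frac{Z}{dK}+\frac{\Lambda}{L}\Big).$$
If $\Gamma(\omega)<1/11$, then on every network of depth at most $H$, Scheme-SF achieves
$$J\ge\Big(1-\frac{dK}{L}\Big)\frac{\mu(a)}{\mu(\bar r)}J^\infty .$$

*Proof:* Fix a path with $h\le H$ transmitters. Draw an independent sample of a stage for every node $j$ and integer $v\ge0$. When node $j$ starts a stage at time $t$, let it use sample $(j,\lfloor t/L\rfloor)$. Stages last at least $L$ slots, so each stage uses a fresh sample and the harvests have the correct law.

Map node $j$ and time $t$ to the site $(\lfloor j/K\rfloor,\lfloor t/L\rfloor)$. Give each site the sum of $\psi$ over its samples, whether used or not. After adding further independent terms, these weights become i.i.d. copies of $\omega$ on $\mathbb Z^2$.

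Fix a walk $\pi$. Let $\Omega$ be the sum of $\psi$ over the stages that it meets, and put $q=T/L+|\pi|/K+1$. We build an animal in three steps.

1. Cut the walk into at most $q$ pieces, each with at most $L$ steps and at most $K$ moves. Cover each piece by the $3\times3$ block around its first site.
2. Join these blocks to the origin, using at most $h$ sites.
3. For each stage with $Z>0$ that the walk meets, add the sites from a meeting point back to the start of that stage. This takes at most $\Lambda/L+1\le2\psi$ sites.

The animal has weight at least $\Omega$, and its size is between $T/L$ and $9q+h+2\Omega$. Almost surely, for all large $T$ and all walks, it follows that $11\Omega\le9q+h+2\Omega$. Therefore
$$\sum_tz_{\pi(t)}(t)\le dK\Omega\le\frac{dK}{L}T+d|\pi|+dK(1+h).$$
By (9), $\liminf_TX_h(T)/T\ge1-dK/L$ almost surely. This holds on each of the finitely many paths. Fatou's lemma and the concavity of the utilities complete the proof. ■

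### C. Matching the Bounds

Let $\mathcal L^{sf}(B,D,H)$ be the worst-case loss of Scheme-SF over networks of depth at most $H$, with the infimum taken over $a$. Clearly $\mathcal L^*\le\mathcal L^{sf}$.

**Theorem 1:** Suppose that $\tau$ has moments of all orders, $\sigma^2>0$, and $\mu'(\bar r)$ exists and is positive. Let $B$, $D$ and $H$ vary in any way such that $D\ge4\mu(\bar r)$ and $n=\min\{H,B/D\}\to\infty$. Then

$$\mathcal L^*(B,D,H)\sim\mathcal L^{sf}(B,D,H)\sim\kappa\,\frac{\ln n}{B},\qquad\kappa=\frac{\mu'(\bar r)\,\sigma^2}{2\mu(\bar r)}. \tag{10}$$

*Proof:* Proposition 3 gives $\mathcal L^*\ge(1-o(1))\kappa\ln n/B$.

For the other direction, use the parameters of Proposition 2 and $K=\lceil B/D\rceil$. Then $cB\le dK\le CB$, so all moments of $\psi$ are bounded. By Hölder's inequality,
$$\mathbb E\psi^3\le C\,P(Z>0)^{1-\eta/3}\le Cn^{-1-\eta/3}.$$
Since $\psi$ is either $0$ or at least $1$, the same bound holds for $\mathbb E\psi$ and $\mathbb E\psi^2$. The sum $\omega$ has at most $2n$ terms, so expanding its cube gives $\mathbb E\omega^3\to0$. By Lemma 1(a) and Markov's inequality, $\Gamma(\omega)\le C(\mathbb E\omega^3)^{1/3}\to0$.

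Proposition 5 now gives
$$\mathcal L^{sf}\le\frac{dK}{L}+1-\frac{\mu(\bar r-\delta)}{\mu(\bar r)}=(1+4\eta+o(1))\,\kappa\frac{\ln n}{B}.$$
Since $\eta$ is arbitrary, (10) follows. ■

*Comment:* For fixed $D\ge4\mu(\bar r)$, the smallest battery that guarantees loss $\epsilon$ on all networks is asymptotic to $\kappa\epsilon^{-1}\ln(1/\epsilon)$. Some data buffer is essential. Routing that conserves flow in every slot, as in Scheme-LB of [1], corresponds to $D=0$. In that case, for i.i.d. harvests with $P(r(t)=0)>0$, (7) bounds the limiting throughput of long lines by $\mu(B/\ell)$ for every $\ell$. The limit is therefore zero.

**Theorem 2:** Let $\tau$ have finite mean.

(i) If $\Phi(\tau)<\infty$, then for every replenishment process with this cycle length and every fixed $D\ge4\mu(\bar r)$, we have $\mathcal L^{sf}(B,D,\infty)\to0$ as $B\to\infty$.

(ii) If $\Phi(\tau)=\infty$, then for the pulse process, $\mathcal L^*(B,D,\infty)=1$ for all finite $B$ and $D$.

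*Proof:* Part (ii) is Proposition 4.

For (i), fix $\epsilon>0$. Choose $a$ with $\mu(a)\ge(1-\epsilon)\mu(\bar r)$, then $M$ with $\mathbb E\xi<0$, then $L\ge d/\epsilon$ and $K=1$. The law of $\Lambda$ does not depend on $B$, and (5) gives $\omega\le2\Lambda\mathbf 1\{\Lambda>B/2\}$.

Since $\Phi(\tau)<\infty$ implies $P(\tau>x)\le Cx^{-2}$, Proposition 1 applies and gives $\Phi(\Lambda)<\infty$. Equivalently,
$$\sum_k2^{4k/3}P(\Lambda\ge2^k)^{2/3}<\infty .$$
Choose $\varphi_k\uparrow\infty$ so slowly that the series still converges when its terms are multiplied by $\varphi_k^{4/3}$. Let $\Lambda'=\varphi_k\Lambda$ on the event $2^k\le\Lambda<2^{k+1}$. Then
$$P(\Lambda'>x)^{2/3}\le\sum_kP(\Lambda\ge2^k)^{2/3}\,\mathbf 1\{x<\varphi_k2^{k+1}\}.$$
Thus $\Phi(\Lambda')<\infty$, and $\Gamma(\Lambda')<\infty$ by Lemma 1(b).

Whenever $2^k\le B/2$, we have $\Gamma(\omega)\le2\Gamma(\Lambda')/\varphi_k$. Hence $\Gamma(\omega)\to0$ as $B\to\infty$, and Proposition 5 bounds the loss by $2\epsilon$ for large $B$. ■

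For example, a tail of order $x^{-2}(\ln x)^{-3/2}$ has finite variance but falls under (ii).

## V. Route Redundancy: A Layered Network Case

When Theorem 2(ii) applies, one may try to route around the depleted nodes. We now determine how much this achieves in $\mathcal N(w,h)$. Throughout this section, $\alpha>1$ and
$$m=\Big\lfloor\frac1{\alpha-1}\Big\rfloor .$$

### A. Upper Bound

**Proposition 6:** Consider a pulse process with $P(\tau>x)\ge cx^{-\alpha}$ for $x\ge1$. For all finite $B$ and $D$,
$$\limsup_{h\to\infty}J^*\le(w-m)^+\mu(\bar r).$$

*Proof:* Replace $m$ by $\min\{m,w\}$, which preserves $m(\alpha-1)\le1$. The case $m=0$ is trivial, so let $m\ge1$.

Fix a negative power of two $\eta$, and powers of two $\ell_0<\ell_1$. Let $h\ge\eta\ell_1$. By the renewal theorem we may take $\ell_0\ge\max\{2,B\}/\eta$ so large that the following hold for every $\ell\ge\ell_0$:

- Every interval $I$ of length $\ell$ has $B+\mathbb ER_i(I)\le(\bar r+\eta)\ell$.
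- Every sufficiently late interval $I$ of length $\ell$ has $\mathbb ER_i(I)\ge\bar r\ell/2$.

A node harvests nothing in $(t,t+\ell]$ if a cycle longer than $2\ell$ begins in $(t-\ell,t]$. At most one such cycle can begin there. For large $t$, this event therefore has probability at least $(\bar r\ell/2)P(\tau>2\ell)\ge c\ell^{1-\alpha}$.

Call a dyadic interval of length $\ell\in[\ell_0,\ell_1]$ *blocked* if, in some layer $j\in(\eta\ell/2,\eta\ell]$, the first $m$ nodes harvest nothing during it. Each layer has this property with probability at least $c/\ell$. So a late interval is blocked with probability at least $1-e^{-c\eta/2}$, whatever its length.

Different lengths use disjoint sets of layers, and hence give independent events. If $\ell_1$ is large enough, a late slot lies in no blocked interval with probability at most $\eta$.

Partition time into the maximal blocked intervals and the remaining dyadic intervals of length $\ell_0$. Apply (7) with the first blocking layer on the former, and with $j=1$ on the latter. The partition and the chosen layers are independent of layer $1$ and of the last $w-m$ nodes of every layer. Jensen's inequality therefore gives
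$$J^*\le\eta wD+m\mu(\eta)+(w-m+\eta w)\,\mu(\bar r+\eta).$$
Letting $\eta\to0$ completes the proof. ■

### B. Lower Bound

Assume $m<w$. Call a layer *down* in slot $t$ if more than $m$ of its nodes have $z_i(t)>0$. We must prevent data from being trapped in depleted nodes. Scheme-RR (redundant routing) does so by keeping the buffers nearly full. Every layer except the first starts with $(w-1)D$ null bits.

- *Energy allocation:* as in Scheme-SF.
- *Routing:* a layer that is down sends nothing. Any other layer sends the smallest of three amounts: $(w-m)\mu(a)$, its backlog in excess of $(w-1)D$, and the free space in the next layer. The load is shared equally by $w-m$ nodes that have no outage.

If a layer holds $(w-1)D+x$ units, then each of its nodes holds at least $x$. The chosen nodes therefore have the data they need, and the scheme is feasible.

In units of $(w-m)\mu(a)$, the layers obey (8), where $W=D/((w-m)\mu(a))$ and $z_j(t)$ is replaced by the indicator that layer $j$ is down. The null bits change the delivered total by at most a constant.

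The argument of Proposition 5 does not apply here. One long drought at one node takes part in many down periods of its layer, so these periods are strongly dependent. The next result deals with this dependence.

**Proposition 7:** Suppose that $P(\tau>x)\le Cx^{-\alpha}$. Fix $a<\bar r$, $w>m$ and $\epsilon>0$. There is a $B_0$ such that the following holds for all $B\ge B_0$ and all $h$. With probability tending to one as $T\to\infty$, every walk spends at most $\epsilon T$ slots in layers that are down.

The proof is in Appendix C.

**Theorem 3:** Consider a pulse process with $cx^{-\alpha}\le P(\tau>x)\le Cx^{-\alpha}$ for $x\ge1$, and fix $D\ge4w\mu(\bar r)$. On the networks $\mathcal N(w,h)$,
$$\lim_{B\to\infty}\ \inf_h\ \frac{J^*}{J^\infty}=\Big(1-\frac1w\Big\lfloor\frac1{\alpha-1}\Big\rfloor\Big)^+ .$$
When this value is positive, Scheme-RR approaches it.

*Proof:* Proposition 6 gives the upper bound for every $B$, which settles the case $m\ge w$. Let $m<w$. Since $W\ge4$, Proposition 7 and (9) give $J\ge(1-\epsilon)(w-m)\mu(a)$ for all $h$ and all $B\ge B_0$. Now let $\epsilon\to0$ and $a\to\bar r$. ■

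*Comment:* Nothing is lost for $\alpha>2$. One relay per hop is lost for $3/2<\alpha\le2$, two are lost for $4/3<\alpha\le3/2$, and so on. If the gaps have a tail of order $1/(x\ln^2x)$, the mean harvest exists, as required in [1]. Yet Proposition 6 then applies for every $\alpha>1$, so no fixed width, battery and buffer can sustain positive throughput at all lengths.

## VI. Conclusion

For interference-free networks with regenerative replenishment that is i.i.d. across nodes, we have determined when simple energy allocation remains near-optimal at every network size. With light tails, constant spending and a small data buffer attain the best possible worst-case loss to leading order. With heavy tails, an integral test separates near-optimality from possible collapse. In layered networks with power-law pulse replenishment, rerouting recovers all but a fixed number of relays per hop. Our results do not cover spatially correlated replenishment or wireless interference.

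## Appendix A: Proof of Proposition 2

Since $\tau$ has moments of all orders, $\mathbb E\xi=-(1+o(1))\delta\,\mathbb E\tau$. This is at most $-1/B$ for large $n$. As $|\xi|\le\tau$, the Doob and Marcinkiewicz–Zygmund inequalities give, for every $p\ge2$,

$$\mathbb E\max_{k\le u}|S_k-k\mathbb E\xi|^p\le C_pu^{p/2}. \tag{11}$$

*Duration.* Let $y\ge2$ be an integer. If $\nu>yL$, then $S_{yL}\ge\min_{j<L}S_j$. The centered walk must then rise by at least $(y-1)L/B\ge yB/2$. By (11),

$$P(\nu>yL)\le C_py^{-p/2}. \tag{12}$$

Also $P(\tau_1+\dots+\tau_{yL}>y^2L)\le C_py^{-p}$. Thus $P(\Lambda>y^2L)\le C_py^{-p/2}$ for every $p$, and the moments of $\Lambda/L$ are bounded.

*Size of the outage.* Consider a time interval in which the rise $\max_{s\le t}(S(t)-S(s))$ is at most $B$. By (4), no outage can occur in the interval after $V$ has visited $0$ in it. So up to the last outage, $V$ is never clipped at $0$. Summing (4) then shows that $a\sum z\le B$ over the interval.

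For $2\le y\le L$, split the first $yL$ cycles into at most $y^2$ groups of at most $u=\lceil L/y\rceil$ cycles. The rise within a group is at most twice the largest absolute centered partial sum, plus twice the longest cycle. By (11), its $p$-th moment is at most $C_pu^{p/2}$. It therefore exceeds $B$ with probability at most $C_py^{-p/2}$. Together with (12), this gives $P(aZ>y^2B)\le C_py^{2-p/2}$.

For $y>L$ we have $P(Z>y^3)\le P(\Lambda>y^2L)$. Hence $P(aZ>y^3B)\le C_py^{2-p/2}$ for all integers $y\ge2$, and the moments of $Z/B$ are bounded.

*Probability of an outage.* Let $u=\lceil n^\eta\rceil L$. The event $\nu>u$ has probability $o(n^{-3})$ by (12). So does the event that one of the first $u$ cycles is long, because $n\le CB$.

Put $\xi'_k=\xi_k\mathbf 1\{\tau_k\le M\}$, $Q_0=0$ and $Q_k=(Q_{k-1}+\xi'_k)^+$. Outside the two events above, every slot $t$ in cycle $k+1$ of the stage satisfies
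$$V(t-1)+a-r^\circ(t)\le M+S(t)-\min_{j\le k}S_j\le2M+Q_k .$$
So $Z>0$ forces $\max_{k\le u}Q_k>B-2M$.

Take $\theta=(1+3\eta)\ln n/B$. Then $\theta|\xi'|\le\theta M\to0$. Moreover, $\mathbb E\xi'=-(1+o(1))\delta\,\mathbb E\tau$ and $\mathbb E\xi'^2\to\sigma^2\mathbb E\tau$. For large $n$ it follows that
$$\mathbb Ee^{\theta\xi'}=1-\theta\,\mathbb E\tau\,\big(\delta-\theta\sigma^2/2+o(\delta)\big)\le1 .$$

Next,
$$e^{\theta Q_k}\le e^{\theta(Q_{k-1}+\xi_k')}+\theta(Q_{k-1}+\xi'_k)^- .$$
The negative parts for $k\le u$ sum to $-\min_{0\le k\le u}\sum_{j\le k}\xi'_j$, whose mean is at most $C(u\delta+\sqrt u)$. Optional stopping gives
$$P\Big(\max_{k\le u}Q_k>B-2M\Big)\le e^{-\theta(B-2M)}\big(1+C\theta(u\delta+\sqrt u)\big)\le Cn^{-1-2\eta}\ln^2n .$$
Hence $P(Z>0)\le n^{-1-\eta}$ for large $n$. ■

## Appendix B: Proof of Proposition 3

Uniformly in $t$, and for every $p\ge2$,

$$\mathbb E\max_{v\le u}\big|R_j((t,t+v])-v\bar r\big|^p\le C_pu^{p/2}. \tag{13}$$

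To see this, split the interval into the rest of the current cycle, at most $u$ complete cycles, and one partial cycle. The first part is longer than $x$ with probability at most $\sum_{y>x}P(\tau\ge y)$. The second is handled as in (11). The third is no longer than the longest of $u$ cycles.

Let $\ell=\lceil2B^2/(\sigma^2\ln n)\rceil$, $I=(t,t+\ell]$ and $\Delta_j=\ell\bar r-R_j(I)$. Bounding $\mu$ in (7) by its tangent at $\bar r$ gives
$$\mathbb E[X_1(t+\ell)-X_1(t)]\le hD+\ell\mu(\bar r)+\mu'(\bar r)\Big(B-\mathbb E\max_{j\le h}\Delta_j\Big).$$
Here $hD\le B/\ln n$ and $B/\ell\sim\sigma^2\ln n/(2B)$. It therefore suffices to prove that $\mathbb E\max_j\Delta_j\ge(2-o(1))B$, uniformly in $t$.

Let $k=\lfloor\ell/\mathbb E\tau\rfloor$. Let $\Delta'_j$ be the sum of $\bar r\tau-Y$ over the first $k$ cycles of node $j$ that begin after slot $t$. Except with probability $O(\ell^{-2})$, these cycles begin within $\ell^{2/3}$ of $t$ and end within $\ell^{2/3}$ of $t+\ell$. Applying (13) to these two neighborhoods gives $|\Delta_j-\Delta'_j|\le\ell^{2/5}=o(B)$, again except with probability $O(\ell^{-2})$. Since $h\le\ell$ for large $n$, this holds for all $j$ with probability $1-o(1)$.

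Fix $\eta\in(0,1)$. Choose $A$ so large that a standard normal variable exceeds $(1-\eta)\sqrt{2A}$ with probability greater than $e^{-A}$. Split the $k$ cycles into $g=\lfloor(1-\eta)\ln h/A\rfloor$ nearly equal groups. The group sizes tend to infinity. By the central limit theorem, for large $n$ each group sum exceeds $(1-\eta)\sqrt{2A\sigma^2\ell/g}$ with probability at least $e^{-A}$.

With probability at least $h^{-(1-\eta)}$ all groups do so, and then
$$\Delta'_j\ge(1-\eta)\sqrt{2Ag\sigma^2\ell}=(2+o(1))(1-\eta)^{3/2}B .$$
The $h$ nodes are independent, so this happens for some $j$ with probability $1-o(1)$.

On the exceptional events we use $\max_j\Delta_j\ge-|\Delta_1|$. By (13), $\mathbb E|\Delta_1|\le C\sqrt\ell=o(B)$. Letting $\eta\to0$ completes the proof. ■

## Appendix C: Proof of Proposition 7

We reveal the droughts from the longest to the shortest. The key is a sparsity condition that passes from each scale to the next smaller one with high conditional probability.

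*Segments.* We may assume $\alpha\le3$, since $m=0$ for all $\alpha>2$. Take $L=1$ and fix $M$. By Proposition 1, $P(\Lambda>x)\le Cx^{-\alpha}$.

As in Proposition 5, draw an independent stage for every node $i$ and time $t\ge0$. If its duration is $\Lambda_{i,t}$, call the slots $t+1,\dots,t+\Lambda_{i,t}$ a *segment* of node $i$. Do this for infinitely many layers. By (5), a node has an outage only inside one of its segments that is longer than $B/2$.

*Scales.* Let $\rho=\alpha-1$ and $k=m+1$, so that $(k-1)\rho\le1<k\rho$. Fix $\beta\in(1/k,\rho)$. Then $1-j\beta$ is positive for $j<k$ and negative for $j=k$. Put
$$\gamma=\frac{\rho-\beta}{2},\qquad \ell_n=2^{\lceil(1+\gamma/5)^n\rceil}.$$
In this appendix $n$ indexes the scales. Note that $\ell_n$ divides $\ell_{n+1}$, and that $\ell_{n+1}\le2\ell_n^{1+\gamma/5}$. Fix $g\ge1$ such that $\ell_{s-g}\le\ell_s^\gamma$ for all large $s$. We consider only $n\ge n_0$, where $n_0$ is large and does not depend on $B$, $h$ or $T$.

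Partition the layers into consecutive *$s$-strips* of $\ell_s$ layers each. The *cells* of an $s$-strip are the $(s-g)$-strips inside it. Partition layers and slots into *$n$-boxes* of $\ell_n$ layers by $\ell_n$ slots. The *parent* of an $n$-box is the $(n+1)$-box containing it.

A node is *marked* in an $n$-box if it has a segment of length at least $\ell_n$ that meets the box. Summing over starting times shows that this has probability at most $C\ell_n^{-\rho}$.

For a strip $A$ of the box, let $N_j(A)$ count the cells of $A$ with at least $j$ marked nodes. The $n$-box is *good* if

$$N_j(A)\le2^{s-n}\,\ell_s^{1-j\beta} \tag{14}$$

for all $n-g\le s\le n$, all $s$-strips $A$ of the box, and all $1\le j\le k$. Otherwise it is *bad*. For $j=k$ the bound is less than $1$. Hence no layer of a good box has $k$ marked nodes.

*Step 1: a good parent rarely has a bad child.* Let $\mathcal F_n$ be generated by the variables $\Lambda_{i,t}\mathbf 1\{\Lambda_{i,t}\ge\ell_{n+1}\}$. It determines which $(n+1)$-boxes are good. Condition on $\mathcal F_n$, and let $Q$ be an $n$-box whose parent is good.

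Call a node *fresh* if it has a segment with length in $[\ell_n,\ell_{n+1})$ that meets $Q$. Every node marked in $Q$ is fresh or is marked in the parent. Under the conditioning the samples remain independent. The probabilities of lengths below $\ell_{n+1}$ at most double. So nodes are fresh independently, each with probability at most $C\ell_n^{-\rho}$.

Fix $s$ with $n-g<s\le n$, an $s$-strip $A$, and $1\le j\le k$. Put $y=2^{s-n-1}\ell_s^{1-j\beta}$. In the parent, at most $y$ cells of $A$ have $j$ or more marks. Let $F$ count the other cells of $A$ that have $j$ or more marks in $Q$. Then (14) can fail only if $F>y$.

For $0\le j'<j$, at most $\ell_s^{1-j'\beta}$ cells of $A$ have exactly $j'$ marks in the parent. Such a cell needs $j-j'$ fresh nodes. This has probability at most
$$\big(Cw\,\ell_{s-g}\,\ell_n^{-\rho}\big)^{j-j'}\le\big(C\ell_n^{-\gamma}\ell_s^{-\beta}\big)^{j-j'} .$$
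So $F$ is a sum of independent indicators, with mean at most $C\ell_n^{-\gamma}y$. There are two cases to treat.

- If $j<k$, then $y\to\infty$ as $n\to\infty$, uniformly in $s$. The Chernoff bound gives $P(F>y)\le(C\ell_n^{-\gamma})^y\le\ell_n^{-1-\gamma}$. There are at most $gk\ell_n$ choices of $(s,A,j)$.
- If $j=k$ and $s=n$, there is one strip and $y<1$. Thus $P(F>y)\le\mathbb EF\le C\ell_n^{-\gamma}$.

Suppose that none of these failures occurs. Then no $(n-g)$-strip of $Q$ has $k$ marked nodes. This gives (14) for $j=k$ and every $s$. It also gives (14) for $s=n-g$ and $j<k$, because then $N_j(A)<k$ while the right side tends to infinity. Therefore

$$P(Q\text{ is bad}\mid\mathcal F_n)\le C\ell_n^{-\gamma}\quad\text{whenever the parent of }Q\text{ is good}. \tag{15}$$

The same calculation without conditioning, with no inherited marks and with all marks treated as fresh, shows that

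$$P(Q\text{ is bad})\le C\ell_n^{-\gamma}. \tag{16}$$

*Step 2: walks rarely meet such children.* Call an $(n+1)$-box *flagged* if it is good and has a bad child. By (15), its conditional probability of being flagged is at most
$$C(\ell_{n+1}/\ell_n)^2\,\ell_n^{-\gamma}\le\ell_n^{-\gamma/2}.$$

A *row* is the set of $(n+1)$-boxes that share a time range. Given $\mathcal F_n$, the flags in a row depend only on segments that begin in that row or in the previous one. Rows of the same parity are therefore conditionally independent.

Let $T\ge h$ and $u_n=\lceil T/\ell_{n+1}\rceil$. Record the $(n+1)$-strip in which a walk begins each of the $u_n$ rows. The strip changes by at most one from row to row, so there are at most $u_n3^{u_n}\le6^{u_n}$ records. In each row the walk stays within three boxes determined by the record. Say that the row is *hit* if one of these three is flagged.

If at least $u_n/n^2$ rows are hit, then at least half of them have the same parity. The probability that this happens for some record is at most
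$$6^{u_n}\,2^{u_n}\big(3\ell_n^{-\gamma/2}\big)^{u_n/(2n^2)}\le2^{-nu_n},$$
because $\ln\ell_n$ grows exponentially in $n$. By dominated convergence, $\sum_{n\ge n_0}2^{-nu_n}\to0$ as $T\to\infty$.

Outside these events, every walk spends at most $2T/n^2$ slots in flagged $(n+1)$-boxes, for each $n\ge n_0$. Indeed, no row is hit if $u_n=1$, and $u_n\ell_{n+1}\le2T$ otherwise.

*Step 3: conclusion.* Let $n_1$ be the smallest index with $\ell_{n_1}\ge T$. A single $n_1$-box contains all $h$ layers and all $T$ slots. By (16), it is good with probability tending to one.

Let $B\ge B_0=2\max\{M,\ell_{n_0}\}$. If a layer is down in some slot, it has $k$ marked nodes in the $n_0$-box containing that layer and slot, so this box is bad. Its first good ancestor is flagged.

With probability tending to one, every walk therefore spends at most $2T\sum_{n\ge n_0}n^{-2}$ slots in layers that are down. This is at most $\epsilon T$ when $n_0$ is large. ■
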